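# Exact and high-precision algorithms for continuous-time Economic Lot-Sizing with piecewise polynomial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Economic Lot-Sizing (**ELS**) problem when the demand rate, the holding cost rate and the continuous setup cost are rational piecewise polynomials, written with $b$ bits. An optimal plan can have exponentially many setups, and the bounds of the known approximation schemes are exponential both in $b$ and in the number of correct digits. We prove that if the two rates are piecewise constant and the setup cost is piecewise linear, an exactly optimal plan can be computed in time polynomial in $b$. For data of arbitrary degree, we compute a plan of cost at most $\mathbf{OPT}+2^{-L}$ in time $(b+L)^{O(\log b)}$. Both plans are returned in a compressed form from which any one setup time can be read in polynomial time. No convexity or monotonicity of the data is assumed.

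## 1 Introduction

The two basic models of inventory theory are easy for different reasons. The Economic Order Quantity (**EOQ**) model has stationary data, and one formula describes all its orders, however many there are [Harris(1913)]. The Economic Lot-Sizing (**ELS**) model has time-varying data, but its possible order dates are listed in the input, so dynamic programming applies [Wagner and Whitin(1958), Aggarwal and Park(1993)]. With time-varying data in continuous time, neither reason remains. We ask whether this common generalization can still be solved to optimality.

An instance consists of a demand rate $d\ge 0$, a holding cost rate $h\ge 0$ and a continuous setup cost $K\ge K_{\min}>0$ on $[0,T]$. A *plan* is a list of setup times $0=s_0<\dots<s_{n-1}<T$. With $s_n=T$, its *windows* are the intervals $[s_i,s_{i+1})$ and its cost is

$$\sum_{i=0}^{n-1}\Big(K(s_i)+\int_{s_i}^{s_{i+1}}h(u)\int_u^{s_{i+1}}d(v)\,dv\,du\Big).$$

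The minimum cost is $\mathbf{OPT}$. The objective is not convex, and the number $n$ of variables can be exponential in the input length.

The classical exact methods solve the first-order conditions for demand shapes that make their solution unique. These include linear trends [Resh et al.(1976), Donaldson(1977)], powers of time [Barbosa and Friedman(1978)] and log-concave rates [Henery(1979)]. For general demand and constant setup cost, [Massonnet(2013)] gives a 2-approximation.

The closest work is [Telha and Van Vyve(2014)], which treats general data through oracles. It finds a $(1+\epsilon)$-approximation with $O(\epsilon^{-2}\sigma^2\log^2(\mathbf{OPT}/K_{\min}))$ calls, where the size measure $\sigma$ equals $\mathbf{OPT}/K$ when $K$ is constant. For explicit data this bound is exponential in the input length and in $\log(1/\epsilon)$.

Our objective couples only consecutive variables, but this alone does not make it tractable. [Del Pia and Khajavirad(2026)] minimize a quadratic with this structure over a box in polynomial time, and show that the quartic case is strongly NP-hard. In their setting all the variables are listed in the input.

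We take $K,h,d$ to be rational piecewise polynomials of total length $b$, and prove two results.

- If $h,d$ are piecewise constant and $K$ is piecewise linear, **the problem is exactly solvable in time polynomial in $b$** (Theorem 5.1).
- For arbitrary degrees, **a plan within $2^{-L}$ of the optimum can be found in time $(b+L)^{O(\log b)}$** (Theorem 6.1).

The plans are compressed, and neither bound involves $n$, $\sigma$ or $\mathbf{OPT}$. To our knowledge, no algorithm subexponential in $b+L$ was known for either class.

**Summary.** Section 2 fixes the model of computation and collects some tools. Section 3 shows that the **EOQ** formula predicts the number of setups up to an additive error polynomial in $b$. Section 4 uses this to eliminate all but polynomially many variables. Section 5 gives a dynamic program for the reduced problem and derives the exact algorithm. Section 6 bounds the running time of the same program for arbitrary degrees.

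## 2 Preliminaries

### 2.1 Model of computation

We count bit operations. The input lists $K_{\min}$, the breakpoints (including both ends of the horizon) and all the coefficients of every piece. The degrees and the number of pieces are therefore at most $b$. We assume $b\ge2$ and $L\ge1$.

After rescaling, $T=1$ and $K\ge1$, and the data are bounded by $2^{\mathrm{poly}(b)}$. Fix an integer $B=\mathrm{poly}(b)$ such that the plan with one setup costs at most $2^B$. Every optimal plan then has $n\le 2^B$.

A *compressed plan* is a description of size $\mathrm{poly}(b,L)$ from which $n$, and the rational number $s_i$ for any given $i$, can be computed in time $\mathrm{poly}(b,L)$.

### 2.2 Windows and sequences

Let $D(t)=\int_0^t d$. For all $s,t\in[0,1]$, in either order, put

$$H(s,t)=\int_s^t h(u)\big(D(t)-D(u)\big)du\ \ge 0,\qquad w(s,t)=K(s)+H(s,t).$$

For $a\le s\le c$ we have

$$H(a,c)-H(a,s)-H(s,c)=\int_a^s h\cdot\int_s^c d.\tag{1}$$

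The *twist* of a function $f(s,t)$ is $-\partial_1\partial_2 f$. The twist of $w$ is $h(s)d(t)\ge0$, so $w$ is *Monge*: $w(s,t)+w(s',t')\le w(s,t')+w(s',t)$ whenever $s\le s'$ and $t\le t'$.

The order constraints on the setups can be dropped.

**Lemma 2.1.** *For any points $0=x_0,x_1,\dots,x_k=1$ of $[0,1]$, the cost $\sum_i w(x_{i-1},x_i)$ is at least $\mathbf{OPT}$. It is at least $\mathbf{OPT}+1$ unless the sequence is strictly increasing.*

*Proof.* Keep $x_0$ and the terms that exceed all earlier ones. They form a plan. If $x_i<x_j$ are consecutive kept terms, then $x_{j-1}\le x_i$, so $H(x_i,x_j)\le H(x_{j-1},x_j)$. If any term is discarded, at least one setup cost is saved. □

### 2.3 Tools

First-order sentences over the reals with a fixed number of variables can be decided in polynomial time, when polynomials are written densely [Renegar(1992)]. Combined with bisection, this approximates the minimum and a minimizer of a univariate piecewise polynomial in polynomial time.

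**Lemma 2.2.** *Let $\zeta\in\mathbb C$ and $a\ge1$. Among subintervals $J$ of $[0,1]$ with disjoint interiors and lengths at least $\mu$, only $O(a\log(2/\mu))$ satisfy $\mathrm{dist}(\zeta,J)\le a|J|$.*

*Proof.* Those with length in $[\ell,2\ell]$ lie within $(2a+2)\ell$ of $\zeta$, so there are at most $4a+4$ of them. □

To *fit* a function on an interval or a square, we sample it on a regular grid with $2\lambda^2+1$ points per side. Linear programming then gives a polynomial of degree at most $\lambda$ in each variable that minimizes the largest deviation from the samples. Samples are rounded, so bit lengths do not grow from one fit to the next.

**Lemma 2.3.** *Suppose that $f$ is uniformly within $e$ of a polynomial $P^*$ of degree at most $\lambda$ in each variable, and that the samples are within $3e$ of $f$. Then the fit $P$ is uniformly within $33e$ of $f$.*

*Proof.* Both $P^*$ and $P$ are within $4e$ of the samples, so $|P-P^*|\le8e$ on the grid. Markov's inequality gives $\|q'\|\le2\lambda^2\|q\|/|I|$ for a polynomial $q$ of degree at most $\lambda$ on an interval $I$. Hence $\|q\|$ is at most twice the maximum of $|q|$ on the grid. Apply this in each variable. □

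## 3 Counting the setups

Let $\delta=c/B$, where $c>0$ is a sufficiently small absolute rational constant. An interval $J=[a,a+|J|]$ is *light* if $\int_Jh\cdot\int_Jd<1$. It is *flat* if it is not light, no breakpoint is within $100|J|$ of $a$, and each $f\in\{K,h,d\}$ satisfies $f(a)>0$ and

$$\sum_{j\ge1}\frac{|f^{(j)}(a)|}{j!}(100|J|)^j\le\delta f(a).\tag{2}$$

**Lemma 3.1.** *Repeated bisection partitions $[0,1]$ into $m=\mathrm{poly}(b)$ dyadic intervals, each light or flat.*

*Proof.* If all complex roots of $f$ are at distance at least $200b|J|/\delta$ from $a$, factoring $f$ bounds the left side of (2) by $(e^{\delta/2}-1)f(a)$. An interval that must be split is therefore within $200b|J|/\delta$ of a breakpoint or of a root of a nonzero piece. There are $O(b^2)$ such points, so $O(b^3/\delta)$ intervals of each length are split. Intervals shorter than $2^{-\mathrm{poly}(b)}$ are light. □

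On a flat interval $J$ we use *local units*. We map $J$ onto $[0,1]$, divide $K,h,d$ by their values at $a$, and measure cost in multiples of $K(a)$. The three polynomials are then within $\delta$ of $1$ on the complex disc $|z|\le100$, and

$$w(x,y)=K(x)+2\nu^2H(x,y),$$

where $\nu=|J|\sqrt{h(a)d(a)/2K(a)}$ in terms of the original data.

The **EOQ** formula suggests that $J$ should contain about $\theta_J=\int_J\sqrt{hd/2K}$ setups, again in original units. This approximation goes back to [Newell(1971)]. We need it with a bounded additive error, even when $\theta_J$ is exponentially large.

**Theorem 3.1.** *Every optimal plan has $\theta_J+O(1)$ setups in each light or flat interval $J$. The constant is absolute.*

*Proof.* If $J$ is light, then $\theta_J<1$ by Cauchy–Schwarz. Also $J$ has at most two setups, since by (1) deleting the middle one of three would lower the cost.

Let $J$ be flat, and use local units, so that $\theta_J=\nu(1+O(\delta))$. Two facts follow from (1).

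- A subinterval of length $3/\nu$ has a setup in its interior. Otherwise a setup at its midpoint would cost at most $1+\delta$ and save at least $4.5(1-\delta)^2$.
- Three consecutive setups in $J$ span more than $1/\nu$. Otherwise deleting the middle one would save at least $1-\delta$ and cost at most $(1+\delta)^2/2$.

Thus $J$ has at most $2\nu+2$ setups, and we may assume $\nu\ge100$.

Take $u(x)=\int_0^x\sqrt{hd/K}$ as the time variable. The rates become $h/u'$ and $d/u'$, whose product is $K$. By Cauchy's estimates, the derivatives of the new data of any fixed order are $O(1)$. For $0\le\ell\le4$, Taylor's formula gives

$$w(u,u+\ell/\nu)=K(u)(1+\ell^2)+\alpha(u)\ell^3/\nu+O(\nu^{-2}),$$

with $\alpha,\alpha'=O(1)$. Let $P$ be a primitive of $2\nu K+\alpha-K'$. The *reduced cost* $w(u,u+\ell/\nu)-P(u+\ell/\nu)+P(u)$ equals

$$K(u)(\ell-1)^2+\frac{\alpha(u)(\ell^3-\ell)-K'(u)(\ell^2-\ell)}{\nu}+O(\nu^{-2}).$$

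The middle term is $O(|\ell-1|/\nu)$. The reduced cost therefore lies between $\frac12(\ell-1)^2-O(\nu^{-2})$ and $2(\ell-1)^2+O(\nu^{-2})$.

Suppose the plan has $k=O(\nu)$ windows between its first and last setups in $J$, of lengths $\ell_i/\nu$ in the new time. By the first fact, $\ell_i\le4$ and $\Theta:=\sum\ell_i=\theta_J+O(1)$. Replacing these windows by $\lfloor\Theta\rfloor$ equal ones would give total reduced cost $O(1/\nu)$. The terms in $P$ telescope, so optimality forces $\sum(\ell_i-1)^2=O(1/\nu)$. Hence

$$|\Theta-k|\le\Big(k\sum(\ell_i-1)^2\Big)^{1/2}=O(1).\qquad\square$$

An integer within $1$ of $\theta_J$ can be computed in polynomial time. For a light interval we take $0$. For a flat one we integrate the Taylor series of $\sqrt{hd/K}$, which converges geometrically.

## 4 Eliminating most of the variables

We now replace many consecutive windows of a flat interval by one function of two variables. The next two lemmas use local units. A sequence is *stationary* if the derivatives of its cost with respect to its interior terms vanish.

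**Lemma 4.1.** *Let $1\le k\le2\nu$, and let $s,t\in\mathbb C$ with $|s|,|t|\le40$. There is exactly one stationary sequence $s=x_0,\dots,x_k=t$ whose increments $y_i=x_i-x_{i-1}$ satisfy*

$$\max_i|ky_i-(t-s)|\le10.\tag{3}$$

*For this sequence the left side of (3) is $O(\delta)$. The sequence is holomorphic in $(s,t)$, and real when $s,t$ are real. Its cost is*

$$S_k(s,t)=k+\frac{\nu^2}{k}\big((t-s)^2+O(\delta)\big).\tag{4}$$

*Proof.* The left side of (3) is a norm of the deviation from the equally spaced sequence. On the ball (3) we have $|x_i|\le50$ and $|y_i|\le90/k$. Stationarity reads

$$d(x_i)\int_{x_{i-1}}^{x_i}h-h(x_i)\int_{x_i}^{x_{i+1}}d+\frac{K'(x_i)}{2\nu^2}=0.$$

After division by $h(x_i)d(x_i)$, this takes the form $y_{i+1}-y_i=\rho_i(x)$, where $\rho_i$ is holomorphic and

$$|\rho_i(x)|=O(\delta)\big(|y_i|^2+|y_{i+1}|^2+\nu^{-2}\big)=O(\delta/k^2).$$

Map $x$ to the sequence with the same ends whose second differences are the $\rho_i(x)$. The image has deviation of norm at most $k^2\max|\rho_i|=O(\delta)$. So this holomorphic map sends the ball of radius $10$ into a ball of radius $O(\delta)$. By Cauchy's estimate it is a contraction of the unit ball.

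Its unique fixed point is the uniform limit of the iterates of the equally spaced sequence. These are holomorphic in $(s,t)$ and real for real $(s,t)$. Finally, (4) follows from $H(x_{i-1},x_i)=\frac12y_i^2(1+O(\delta))$ and $k\le4\nu^2/k$. □

By (4) and Cauchy's estimates, for $|s|,|t|\le30$,

$$\partial_1^2S_k,\quad\partial_2^2S_k,\quad-\partial_1\partial_2S_k\quad\text{are all equal to}\quad\frac{2\nu^2}{k}(1+O(\delta)).\tag{5}$$

These bounds hold uniformly in $k$, which lets us compute $S_k$ by repeated doubling.

**Lemma 4.2.** *Let $k\le\min(2\nu,2^B)$ be a power of two. In time $\mathrm{poly}(b,L')$ we can compute a polynomial within $2^{-L'}$ of $S_k$ on $[0,1]^2$. Given rational $s,t\in[0,1]$, we can also compute in polynomial time any term of a fixed sequence of $k$ steps from $s$ to $t$, contained in $[-2,2]$, of cost at most $S_k(s,t)+2^{-L'}$.*

*Proof.* Let $Y_j=[-2+j/B,\,2-j/B]$. For $2^{j+1}\le k$ and $s,t\in Y_{j+1}$, we claim that

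$$S_{2^{j+1}}(s,t)=\min_{z\in Y_j}\ S_{2^j}(s,z)+S_{2^j}(z,t).\tag{6}$$

The middle term of the stationary sequence is within $O(\delta)\le1/B$ of $(s+t)/2$, so it lies in $Y_j$. The two halves of the sequence are stationary and satisfy (3), so their costs are values of $S_{2^j}$. Stationarity at the middle term makes it a critical point of the function minimized in (6). That function is convex by (5), which proves the claim.

Start from the polynomial $S_1=w$. Given a polynomial within $e$ of $S_{2^j}$ on $Y_j^2$, formula (6) yields samples of $S_{2^{j+1}}$ within $3e$, which we fit on $Y_{j+1}^2$. By (4), Taylor truncation at degree $\lambda$ has error $O(\nu^22^{-\lambda})$. By Lemma 2.3, all the fits have error at most $e^*=O(33^B\nu^22^{-\lambda})$.

Define the sequence recursively. Its middle term is a rounded minimizer of (6), computed deterministically with the fit in place of $S_{2^j}$. Each of the $k-1$ choices loses at most $5e^*$, and any one term depends on at most $B$ choices. A degree $\lambda=L'+\mathrm{poly}(b)$ suffices. □

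We return to the original units. A *chain* is a problem

$$\min\Big\{\sum_{i=1}^rw_i(x_{i-1},x_i):\ x_0=0,\ x_r=1,\ x_i\in X_i\Big\}.$$

Each *link* $w_i$ is either $w$ or a *long link*, that is, a function $S_k$ of a flat interval $J$ as in Lemma 4.2. The two variables of a long link range over $J$, and the other variables over $[0,1]$. All links are Monge, by (5).

**Theorem 4.1.** *In polynomial time we can list $\mathrm{poly}(b)$ chains, each with $r=\mathrm{poly}(b)$ links, whose smallest optimal value is $\mathbf{OPT}$.*

*Proof.* Let $J_1,\dots,J_m$ be the partition of Lemma 3.1, in order. Let $n_a\ge0$ be the computed estimate of $\theta_{J_a}$, and put $c_a=n_1+\dots+n_a$. Fix an optimal plan. By Theorem 3.1, its number of setups in the half-open interval $J_a$ is within an absolute integer constant $C\ge1$ of $n_a$. Hence $|n-c_m|\le Cm$, and

$$s_i\in J_a\quad\text{whenever}\quad c_{a-1}+Cm\le i\le c_a-Cm-1.$$

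If this range has at least two indices, then $J_a$ is flat, and the range spans $n_a-2Cm-1\le\min(2\nu,2^B)$ windows. Write this number as a sum of distinct powers of two, and replace the windows by the corresponding long links.

For each possible value of $n$, keep the remaining $O(m^2)$ windows as copies of $w$. This defines the chains. The first and last links of each are copies of $w$.

A feasible point of a chain expands, by Lemma 4.1, into a sequence in $[0,1]$ of the same cost. This cost is at least $\mathbf{OPT}$ by Lemma 2.1.

Conversely, take the chain with the correct $n$. The part of the optimal plan covered by a long link is stationary. In local units its increments lie in $[0,3/\nu]\subseteq[0,6/k]$, so it satisfies (3). Its cost is therefore a value of $S_k$, and the chain attains $\mathbf{OPT}$. □

## 5 An exact algorithm

Fix a chain. Its value functions are $V_1=w(0,\cdot)$ and

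$$V_j(t)=\min_{s\in X_{j-1}}V_{j-1}(s)+w_j(s,t),\qquad t\in X_j.$$

Let $\Lambda=2^{\mathrm{poly}(b)}$ bound the following functions and their first two derivatives: the polynomial pieces of $w$ on $|s|,|t|\le9$, and the long links where their local coordinates have modulus at most $9$. Each $V_j$ is $\Lambda$-Lipschitz.

Put $\lambda=L+6r+\lceil\log_2(r\Lambda)\rceil+5$ and $e_j=37^jr\Lambda2^{-\lambda}$, so that $e_r\le2^{-L-5}$. A dyadic interval $I\subseteq X_j$ is *rough* for $V_j$ if no polynomial of degree at most $\lambda$ is within $e_0$ of $V_j$ on $I$. Rough intervals are longer than $2^{-\lambda}$. Let $R$ be the largest number of rough intervals of any $V_j$.

Algorithm **1** builds piecewise polynomials $\widetilde V_j$ within $e_j$ of $V_j$. Compressing the value function after each stage is a standard device in approximation schemes; see [Halman et al.(2014)].

The algorithm starts from $\widetilde V_1=V_1$. Let $\widetilde w_j$ be $w_j$ itself or, for a long link, a polynomial within $e_0$ of it. At stage $j$, put $e=e_{j-1}$ and

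$$U(t)=\min_{s\in X_{j-1}}\widetilde V_{j-1}(s)+\widetilde w_j(s,t).$$

Beginning with $I=X_j$, the algorithm samples $U$ within $e$ and computes a fit $P$ on $I$. It accepts $P$ if $|P-U|\le35e$ throughout $I$. Otherwise it treats the two halves of $I$ in the same way. The accepted pieces form $\widetilde V_j$, which takes the smaller value where two pieces meet.

**Lemma 5.1.** *In time $\mathrm{poly}(b,L,R)$, Algorithm 1 yields the optimal value of the chain within $e_r$, and a feasible point whose cost is within $e_r$ of that value.*

*Proof.* By induction $|U-V_j|\le2e$, so an accepted piece is within $37e=e_j$ of $V_j$. If $I$ is not rough, Lemma 2.3 gives $|P-V_j|\le33e$, and $P$ is accepted. Thus $\widetilde V_j$ has at most $R+1$ pieces. The acceptance test consists of sentences in the two variables $s,t$.

Starting from $x_r=1$, choose $x_{j-1}\in X_{j-1}$ within $2^{-\lambda}$ of a minimizer defining $U(x_j)$. Then $V_{j-1}(x_{j-1})+w_j(x_{j-1},x_j)\le V_j(x_j)+6e_{j-1}$. These losses add up to at most $e_r$. □

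Run the algorithm on every chain, keep the one with the best estimate, and expand its long links by Lemma 4.2. The resulting sequence costs at most $\mathbf{OPT}+2^{-L-1}$, so by Lemma 2.1 it is a compressed plan. It remains to bound $R$.

Fix $k\le r$. For $t\in X_k$, put $x_k(t)=t$, and let $x_{j-1}(t)$ be the least minimizer defining $V_j(x_j(t))$, with $x_0(t)=0$. Since the links are Monge, every $x_j(t)$ is nondecreasing in $t$ [Topkis(1978)].

From now on, an *interval* is a dyadic subinterval of $X_k$ of length at least $2^{-\lambda}$. The $i$-th *trace* of $I=[t^-,t^+]$ is $[x_i(t^-),x_i(t^+)]$, and $\Delta_i(I)$ is its length. Distinct intervals of the same length have $i$-th traces with disjoint interiors.

Count the ends of the $X_i$ as breakpoints. Call $I$ *clean* if none of its traces of positive length contains a breakpoint. For each length, index and breakpoint, at most two intervals fail this test. So only polynomially many intervals are not clean, and there are polynomially many maximal clean intervals.

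On a clean interval, let $i_0$ be the last index with $\Delta_{i_0}=0$. Up to a constant, $V_k(t)$ is the total cost of the links $i_0+1,\dots,k$ at $x(t)$. Optimality gives

$$\partial_2w_i(x_{i-1}(t),x_i(t))+\partial_1w_{i+1}(x_i(t),x_{i+1}(t))=0\qquad(i_0<i<k).\tag{7}$$

**Theorem 5.1.** *If $h,d$ are piecewise constant and $K$ is piecewise linear, then $\mathbf{OPT}$ and an optimal compressed plan can be computed exactly in time $\mathrm{poly}(b)$. The plan consists of $\mathrm{poly}(b)$ stretches, in each of which the window lengths form an arithmetic progression.*

*Proof.* In a flat interval, the stationary sequence of $k'$ steps from $s$ to $t$ is

$$x_i=s+\frac{i}{k'}(t-s)-\frac{K'}{2hd}\,i(k'-i),$$

where $K'$ is the slope of $K$. By the formulas for sums of powers, each long link is a quadratic with computable rational coefficients of polynomial length. The pieces of $w$ are quadratic too.

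On a clean interval the equations (7) are therefore fixed linear equations. They hold at $x(t)$, and also at the point of the segment from $x(t^-)$ to $x(t^+)$ whose last coordinate is $t$. Two critical points of a quadratic have the same value. Hence $V_k$ is a quadratic on the interval, and $R=\mathrm{poly}(b,L)$.

By the Monge property, the minimizers of a chain form a compact lattice. Let $x^*$ be the least one, and fix those of its coordinates that are breakpoints. The other coordinates form a critical point of a quadratic. This critical point is unique, since otherwise $x^*$ would be interior to a segment of minimizers. So $x^*$ and the optimal value are rationals of polynomial length. Lemma 5.1 with $L=\mathrm{poly}(b)$, followed by continued-fraction rounding, gives the exact value.

To find $x_i^*$, add $\max(0,x_i-a)$ to the link $w_{i+1}$, for a rational $a$. This adds one breakpoint, and the preceding arguments still apply. The optimal value is unchanged exactly when $x_i^*\le a$. Bisection on $a$ and rounding give $x_i^*$.

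Finally, expand the best chain by the displayed formula. By Theorem 4.1 and Lemma 2.1, the result is an optimal plan. □

## 6 Data of arbitrary degree

For higher degrees we bound $R$ by merging links along a balanced binary tree, and we show that each merge costs a polynomial factor. Subdividing until analytic functions are under control is in the spirit of [Yomdin(1991)]. Here the order of the minimizers makes the subdivisions needed by two adjacent blocks add rather than multiply.

First replace $h,d$ by $h+\eta,d+\eta$, where $\eta=2^{-L-\mathrm{poly}(b)}$ is so small that the cost of every plan changes by at most $2^{-L-2}$. The bounds on $B,m,r$ and $\Lambda$ depend only on the number of pieces, the degrees and the magnitudes of the coefficients. They remain independent of $L$. By (5), every link now has twist at least $\omega=\eta^22^{-B-1}$. In this section, "polynomial" means polynomial in $b+L$.

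Fix a maximal clean interval $I_0$, and let $I\subseteq I_0$. Subtracting the equations (7) at the two ends of $I$ gives $\omega\Delta_{i+1}(I)\le2\Lambda\Delta_i(I)$. Therefore

$$\Delta_i(I)\ge\mu:=2^{-\lambda}\Big(\frac{\omega}{2\Lambda}\Big)^r\qquad(i_0<i\le k).$$

Renumber so that $i_0=0$. Substitute the constant value of $x_0$ into $w_1$, so that $w_1$ no longer depends on its first argument. We may then put $x_0(t)=t$.

Let $\kappa=\mu^2/(r\Lambda)$. Let $\mathcal D_i(I)$ be the closed complex disc with centre $x_i(t^-)$ and radius $8\Delta_i(I)$. The *block* $(i,j)$ consists of the links $i+1,\dots,j$. It is *regular* on $I$ if there is a function $W$, holomorphic near $\mathcal D_i(I)\times\mathcal D_j(I)$ and real at real points, with three properties.

- (a) For $t\in I$, the value of $W$ at $(x_i(t),x_j(t))$ is the cost of the block at $x(t)$. Its two partial derivatives there equal $\partial_1w_{i+1}$ and $\partial_2w_j$ at $x(t)$.
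- (b) $|W|\le(j-i)\Lambda$.
- (c) The twist of $W$ is within $\beta/100$ of a constant $\beta\ge0$. If $i>0$, then $\beta\ge\kappa^{2(j-i)-1}$.

The discs of a subinterval lie inside those of $I$, so regularity passes to subintervals.

**Lemma 6.1.** *A single link is regular on all but polynomially many subintervals of $I_0$.*

*Proof.* Take $W$ to be the link. The first link has $\beta=0$, and any other long link is regular by (5). The remaining links are polynomials with twist $h(s)d(t)$. Suppose that the roots of $h$ and of $d$ are farther from the corresponding trace than $10^4b$ times its length. Factoring $h$ and $d$ then gives (c), with $\beta\ge\eta^2$ the twist at the centre. Lemma 2.2 bounds the number of other intervals of each length. □

To merge two blocks we must solve for their common variable. The equation to be solved changes with $t$. The next lemma will show that polynomially many of these equations represent all of them. Here $\|\cdot\|$ is the maximum modulus on the disc $|z|\le4$.

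**Lemma 6.2.** *Let $M>0$, let $p\ge1$ be an integer, and put $M_\ell=4M2^{-\ell}$. Let $(Q_t)$ be a family of functions holomorphic near $|z|\le4$ and real on the real axis, with marked points $z_t\in[0,1]$. Suppose that for all $t,\tau$,*

$$\|Q_t-4M(z/4)^p\|\le M,\qquad\|Q_t-Q_\tau\|\le\frac1{99}\Big(M_p+\max_{z\text{ between }z_t,z_\tau}|Q_t(z)|\Big).$$

*Then there is a set of at most $p(p+1)$ indices such that every $\tau$ has a representative $t$ in the set with*

$$\|Q_t-Q_\tau\|\le\big(|Q_t(z_\tau)|+M_p\big)/20.$$

*Proof.* We build a tree of *cells* $(\Omega,t)$, with levels $\ell=0,\dots,p$. In each cell, $\Omega\ni z_t$ is a simply connected domain, symmetric about the real axis, and

$$|Q_t|\le\tfrac54M_\ell\ \text{ on }\Omega,\qquad|Q_t|\ge\tfrac34M_\ell\ \text{ on }\partial\Omega.\tag{8}$$

The *weight* of the cell is the number of zeros of $Q_t$ in $\Omega$. The root is the disc $|z|<4$ with any index. Its weight is $p$, by Rouché's theorem.

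A symmetric simply connected domain meets the real axis in a connected set. So whenever $z_\tau\in\Omega$,

$$\|Q_t-Q_\tau\|\le\big(M_p+\tfrac54M_\ell\big)/99\le M_\ell/40.\tag{9}$$

For $\ell<p$, consider the components $\Omega'$ of $\{z\in\Omega:|Q_t(z)|<M_\ell/2\}$ that contain a marked point. For each one, choose such a point $z_\tau$ and make $(\Omega',\tau)$ a child.

The closure of $\Omega'$ lies in $\Omega$, and $|Q_t|=M_\ell/2$ on $\partial\Omega'$. The domain $\Omega'$ is simply connected by the maximum principle, and symmetric because it meets the real axis. By (9), the child satisfies (8) at level $\ell+1$.

By the minimum modulus principle, $Q_t$ has a zero in $\Omega'$. By (9) and Rouché's theorem, $Q_\tau$ has the same number of zeros there. So the children have positive weights whose sum is at most the weight of their parent. Each level therefore has at most $p$ cells. We take the indices of all the cells.

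Given $\tau$, let $(\Omega,t)$ be the deepest cell containing $z_\tau$. Either its level $\ell$ is $p$, or $|Q_t(z_\tau)|\ge M_\ell/2$. In both cases (9) gives the claim. □

**Lemma 6.3.** *If two adjacent blocks are regular on $I$, their union is regular on all but polynomially many subintervals of $I$.*

*Proof.* Let $W_1(x,z)$ and $W_2(z,y)$ be their functions. Rescale the common variable $z$ so that its trace is $[0,1]$ and its disc is $|z|\le8$. Let $g_1,g_2$ be the twists after rescaling, with constants $\beta_1,\beta_2$. Put

$$\Phi(z;x,y)=\partial_zW_1(x,z)+\partial_zW_2(z,y),\qquad F_t(z)=\Phi(z;x(t),y(t)).$$

By (a) and (7), $F_t(z(t))=0$. Integrating along segments gives

$$\Phi(z;x,y)=F_t(z)-\int_{x(t)}^xg_1(\xi,z)\,d\xi-\int_{y(t)}^yg_2(z,\xi)\,d\xi.\tag{10}$$

*Step 1: representatives.* For $t,\tau\in I$, let $A=\beta_1(x(\tau)-x(t))+\beta_2(y(\tau)-y(t))$. Its two terms have the same sign, so (10) gives

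$$|F_t-F_\tau-A|\le|A|/100\quad\text{on }|z|\le8.\tag{11}$$

Cauchy's estimate yields $\|F_t'-F_\tau'\|\le|A|/100$. Evaluating (11) at $z(\tau)$ yields $0.99|A|\le|F_t(z(\tau))|$. Since $F_t(z(t))=0$, this is at most the maximum of $|F_t'|$ between $z(t)$ and $z(\tau)$. Also $\|F_t'\|\le M:=r\Lambda$, by (b).

Choose a polynomially bounded $p$ with $M_p\le\kappa^{2r}\mu^2/1000$, and set

$$Q_t(z)=F_t'(z)+4M(z/4)^p.$$

The added term has modulus at most $M_p$ on $|z|\le2$. So Lemma 6.2 applies, with $z_t=z(t)$.

Each $Q_t$ has $p$ zeros $\zeta_a$ in $|z|<4$. Divide it by the Blaschke product $\prod_a4(z-\zeta_a)/(16-\bar\zeta_az)$. The quotient has no zeros and has modulus in $[3M,5M]$ on the circle, hence on the whole disc. It follows that

$$\Big|\frac{Q_t'(z)}{Q_t(z)}\Big|\le2p+\sum_a\frac1{|z-\zeta_a|}\qquad(|z|\le2).\tag{12}$$

*Step 2: exceptional intervals.* Let $I'=[\tau,\tau^+]\subseteq I$, and let $\Delta\ge\mu$ be the length of its rescaled $z$-trace. Call $I'$ exceptional if one of the following holds:

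- its $x$-trace or its $y$-trace is longer than $1/400$ of that of $I$;
- $\Delta>1/(10^5p)$;
- some representative $Q_t$ has a zero $\zeta_a$ within $10^5p\Delta$ of $z(\tau)$.

For each length, the first two conditions hold for at most $800+10^5p$ intervals. By Lemma 2.2, the third holds for polynomially many. We show that the union is regular on every other $I'$.

*Step 3: the equation is almost linear.* Let $t$ represent $\tau$, and put $q=Q_t(z(\tau))\in\mathbb R$. Let $\mathcal Z$ be the disc with centre $z(\tau)$ and radius $800\Delta$. Integrating (12) gives $|Q_t-q|\le|q|/20$ on $\mathcal Z$. Hence

$$|F_\tau'-q|\le|q|/10+2M_p\quad\text{on }\mathcal Z.$$

Now let $A$ refer to the pair $\tau,\tau^+$. By (c), $A\ge\kappa^{2r}\mu^2\ge1000M_p$. By (11), the mean of $F_\tau'$ over the $z$-trace of $I'$ is at least $0.99A/\Delta$. Consequently

$$q>0,\qquad A\le\tfrac98q\Delta,\qquad2M_p\le q/400.$$

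Let $\mathcal P$ be the bidisc with centre $(x(\tau),y(\tau))$ whose radii are $400$ times the lengths of the $x$- and $y$-traces of $I'$. For $(x,y)\in\mathcal P$, use (10) with base point $\tau$. The sum of the two integrals has modulus at most $404A$. By (c) and Cauchy's estimate, its $z$-derivative on $\mathcal Z$ has modulus at most $4A\le q/1000$. So on $\mathcal Z$,

$$|\partial_z\Phi-q|\le q/8,\qquad|\Phi-q(z-z(\tau))|\le404A+100q\Delta<800q\Delta.$$

By Rouché's theorem, $\Phi(\cdot\,;x,y)$ has exactly one zero $Z(x,y)$ in $\mathcal Z$. This zero is simple, holomorphic in $(x,y)$, and real at real points.

*Step 4: the merged function.* Define $W(x,y)=W_1(x,Z)+W_2(Z,y)$ on $\mathcal P$. For $t'\in I'$, uniqueness gives $Z(x(t'),y(t'))=z(t')$. Together with $\Phi=0$, this proves (a). Property (b) is immediate.

Implicit differentiation shows that the twist of $W$ is $g=g_1g_2/\partial_z\Phi$. On $\mathcal P$ it is within $\beta^*/5$ of $\beta^*=\beta_1\beta_2/q$. Let $\beta\ge\frac45\beta^*$ be its value at the centre. The discs of $I'$ are $50$ times smaller than those of $\mathcal P$. On them, the Schwarz lemma applied along complex lines through the centre gives

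$$|g-\beta|\le\tfrac1{50}\cdot\tfrac25\beta^*\le\beta/100.$$

Finally, undo the rescaling of $z$. By (b), $|\partial_z\Phi|\le r\Lambda/(8\mu^2)$ at the centre. So $\beta$ is at least $\kappa$ times the product of the constants of the two blocks. This completes (c). □

**Theorem 6.1.** *For rational piecewise polynomial data of length $b$, we can compute $\mathbf{OPT}$ within $2^{-L}$, and a compressed plan of cost at most $\mathbf{OPT}+2^{-L}$, deterministically in time $(b+L)^{O(\log b)}$.*

*Proof.* Let $\Pi$ be a polynomial bound on the number of exceptions in Lemmas 6.1 and 6.3. Suppose that two adjacent blocks fail to be regular on $u_1$ and $u_2$ subintervals of $I_0$. Regularity passes to subintervals, so there are at most $u_1+u_2+1$ maximal intervals on which both are regular. By Lemma 6.3, the number $u$ of failures of their union satisfies

$$u+1\le(u_1+u_2+1)(\Pi+1).$$

Merge the links along a binary tree of depth at most $\lceil\log_2r\rceil=O(\log b)$. The whole block $(0,k)$ is then regular on all but $(b+L)^{O(\log b)}$ subintervals of $I_0$.

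Where it is regular, $V_k(t)$ is a constant plus $W(t,t)$. The latter is holomorphic and bounded by $r\Lambda$ on the disc with centre $t^-$ and radius $8|I|$. Its Taylor polynomial of degree $\lambda$ has error at most $r\Lambda8^{-\lambda}\le e_0$ on $I$. So $I$ is not rough.

Summing over the maximal clean intervals, and adding those that are not clean, gives $R=(b+L)^{O(\log b)}$. Lemma 5.1 and the paragraph following it solve the perturbed instance within $2^{-L-1}$. Removing the perturbation costs at most another $2^{-L-1}$. □

## 7 Open Questions

We have not obtained a polynomial bound for arbitrary degrees. The exponent $O(\log b)$ comes only from the depth of the merging tree. If $R$ is always polynomial, then Algorithm **1** already runs in polynomial time, and we know no instance on which it is not.

For higher degrees the optimum can be irrational, and Theorem 6.1 does not decide whether it is exactly at most a given number. The complexity of that question remains open.

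Our algorithms need explicit data, so they do not settle the oracle questions of [Telha and Van Vyve(2014)]. It would also be useful to know whether the elimination of Section 4 extends to backlogging or to finite production rates.

## References

[Aggarwal and Park(1993)] Aggarwal, A., J. K. Park. 1993. Improved algorithms for economic lot size problems. *Operations Research* **41** 549–571.

[Barbosa and Friedman(1978)] Barbosa, L. C., M. Friedman. 1978. Deterministic inventory lot size models—a general root law. *Management Science* **24** 819–826.

[Del Pia and Khajavirad(2026)] Del Pia, A., A. Khajavirad. 2026. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595.

[Donaldson(1977)] Donaldson, W. A. 1977. Inventory replenishment policy for a linear trend in demand—an analytical solution. *Operational Research Quarterly* **28** 663–670.

[Halman et al.(2014)] Halman, N., D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi. 2014. Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics* **28** 1725–1796.

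[Harris(1913)] Harris, F. W. 1913. How many parts to make at once. Reprinted in *Operations Research* **38** (1990) 947–950.

[Henery(1979)] Henery, R. J. 1979. Inventory replenishment policy for increasing demand. *Journal of the Operational Research Society* **30** 611–617.

[Massonnet(2013)] Massonnet, G. 2013. Algorithmes d'approximation pour la gestion de stocks. Ph.D. thesis, University of Grenoble.

[Newell(1971)] Newell, G. F. 1971. Dispatching policies for a transportation route. *Transportation Science* **5** 91–105.

[Renegar(1992)] Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation* **13** 255–352.

[Resh et al.(1976)] Resh, M., M. Friedman, L. C. Barbosa. 1976. On a general solution of the deterministic lot size problem with time-proportional demand. *Operations Research* **24** 718–725.

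[Telha and Van Vyve(2014)] Telha, C., M. Van Vyve. 2014. Efficient approximation algorithms for the Economic Lot-Sizing in continuous time. CORE Discussion Paper 2014/16.

[Topkis(1978)] Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26** 305–321.

[Wagner and Whitin(1958)] Wagner, H. M., T. M. Whitin. 1958. Dynamic version of the economic lot size model. *Management Science* **5** 89–96.

[Yomdin(1991)] Yomdin, Y. 1991. Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy. *Ergodic Theory and Dynamical Systems* **11** 583–602.
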